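# Estimation by Nearest Neighbor Rules That Do Not Know the Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $R^*$ be the Bayes risk for estimating $\theta\in\mathbb R^d$ from an observation $x$ when the loss is a norm of the error. Under Cover's regularity conditions the nearest neighbor rule has large sample risk at most $2R^*$, and it achieves this without being told which norm is in use. Let $c(d,k)$ be the best factor that can be guaranteed under these conditions, for all norms at once, by combining the parameters of $k$ nearest neighbors.

It will be shown that $c(d,k)=2$ for $k\le d+1$, and that $c(d,k)\le 2-4m/(k^2+4m)$ for $k=d+1+m$, $m\ge1$. Thus $d+2$ neighbors are necessary and sufficient to improve on a single one. The upper bound comes from an explicit weighted average. Its improvement over 2 is asymptotically best possible, constant included, when $\ln d\ll m\ll d$.

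As $k\to\infty$, $c(d,k)$ tends to $2-2/(d+1)$, a factor which cannot be lowered even if the distribution is known. Every distribution on $\mathbb R^d$ with finite mean has a single point which is a median, to within this factor, for every norm. The lower bounds use only inner-product norms and assume no equivariance of the rule.

## I. Introduction

Let $(x,\theta),(x_1,\theta_1),\dots,(x_n,\theta_n)$ be independent draws from a distribution $F$ on $X\times\mathbb R^d$, where $(X,\rho)$ is a separable metric space. Let $\theta_n^{[1]},\dots,\theta_n^{[k]}$ be the parameters of the $k$ observations closest to $x$, with ties broken by independent uniform tags. A Borel map $T:(\mathbb R^d)^k\to\mathbb R^d$, which we call a *rule*, gives the estimate $\hat\theta=T(\theta_n^{[1]},\dots,\theta_n^{[k]})$. The loss is $\|\theta-\hat\theta\|$. We require $T$ to be chosen before the norm is specified, as it must be when one estimate is to serve users who weigh errors differently.

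Cover [1], following the work of Cover and Hart [2] on classification, bounded the large sample risk of the nearest neighbor (NN) rule by $2R^*$ for every metric loss. Gneiting [3] extended the underlying inequality to negative definite losses. The NN rule makes no use of the loss. Neither does the average of $k$ neighbors, whose factor $1+1/k$ in [1] holds for the square of every inner-product norm. For the norm itself the factor can be brought close to 1 by taking a median of many neighbors, but that median depends on the norm. Our purpose is to find how far the factor 2 can be lowered by a rule which, like Cover's, does not.

The closest results known to us are the following. For a known distribution on $M$ labels and an unknown metric, Gkatzelis, Halpern, and Shah [4] obtain the optimal factor $2-2/M$ for a randomized choice of label (their case $\alpha=0$). Our Theorem 3 replaces the number of labels by $d+1$ for arbitrary distributions on $\mathbb R^d$. Its geometric ingredient is due to Bohnenblust [5] and Grünbaum [6]. Chen and Cherapanamjeri [7] use Helly's theorem, and distributions on a simplex, to study robust mean estimates which are accurate in every direction. Tyler [8] shows that a symmetric, affine equivariant location statistic of at most $d+1$ points in general position is their mean. This suggests the threshold found below. However, the affine group is not amenable for $d\ge2$, so the usual reduction to equivariant rules is unavailable, and we shall treat arbitrary rules directly.

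We determine the threshold in $k$ and the limiting factor exactly, for every $d$. We also find the order of the best improvement over 2 whenever $k-d-1\ge\ln(d+1)$, with the sharp constant toward both ends of this range. In the short interval $1\le k-d-1<\ln(d+1)$ our bounds on the improvement differ by a factor $O(\ln(d+1))$.

## II. Preliminaries

Throughout,
$$D=d+1,\qquad m=k-D .$$
Let $\theta_0,\dots,\theta_k$ be independent with a common law $P$ of finite mean, and write $r^*=\min_wE\|\theta_0-w\|$.

*Definition 1:* The *factor* $c(T)$ is the least $c$ such that
$$E\|\theta_0-T(\theta_1,\dots,\theta_k)\|\le c\,r^* \tag{1}$$
for all such $P$ and all norms on $\mathbb R^d$. We put
$$c(d,k)=\inf_T c(T),\qquad g(d,k)=2-c(d,k). \tag{2}$$

The rule $T=\theta_1$ gives $g\ge0$, by the triangle inequality. Since a rule may ignore an argument, $g$ is nondecreasing in $k$. By convexity, averaging $T$ over permutations of its arguments does not increase $c(T)$. Hence symmetric rules suffice.

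To relate (1) to the NN problem, let $h(x,w)=E\{\|\theta-w\|\mid x\}$, so that $R^*=E\min_w h(x,w)$. We use the conditions of [1, Corollary 2 of Theorem 1]. We assume that $h$, $R^*$, and $E\rho(x,x_1)$ are finite, and that for some constant $A$,
$$|h(x,w)-h(x',w)|\le A\rho(x,x')\quad\text{for all }x,x',w. \tag{3}$$
Let $R_n=E\|\theta-\hat\theta\|$ and $R=\limsup_n R_n$.

*Lemma 1:* For symmetric $T$, $c(T)$ is the least constant such that $R\le c(T)R^*$ for all distributions and norms satisfying these conditions.

*Proof of Lemma 1:* If $x$ is independent of $\theta$, then (3) holds with $A=0$, and $R_n$ is the left side of (1) for $n\ge k$. So no smaller constant will do.

Conversely, let $c=c(T)<\infty$, and let $\rho_n$ be the distance from $x$ to its $(k+1)$st neighbor. Condition on $x$, on $\rho_n$, and on that neighbor's tag. The $k$ nearer pairs, taken in random order, are then independent and identically distributed, with observations within $\rho_n$ of $x$. Let $\bar h(w)$ be the expected loss of $w$ under the common law of their parameters. By (3), $|\bar h(w)-h(x,w)|\le A\rho_n$ for all $w$. Applying (1) to this law and removing the conditioning gives
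$$R_n\le cR^*+(c+1)A\,E\rho_n .$$
With probability 1, $x$ lies in the support of its distribution, and so $\rho_n\to0$. Since $\rho_n\le\sum_{i\le k+1}\rho(x,x_i)$, dominated convergence completes the proof.

We may therefore work with (1) from now on. The lower bounds will rest on the next lemma.

*Lemma 2:* Let $N\ge2$, and let $P$ have finite support. Let $\xi$ be an affine function such that $\xi(\theta_0)$ equals 1 with probability $1/N$ and equals 0 otherwise. If $Z$ is independent of $\theta_0$, then the supremum of $E\|\theta_0-Z\|/r^*$ over inner-product norms is at least
$$1+(N-2)\,E\min\{1,|\xi(Z)|\}. \tag{4}$$

*Proof of Lemma 2:* For real $\beta$,
$$\frac1N|1-\beta|+\Bigl(1-\frac1N\Bigr)|\beta|\ \ge\ \frac1N+\Bigl(1-\frac2N\Bigr)|\beta|. \tag{5}$$
Take $\|v\|^2=(\xi(v)-\xi(0))^2+\eta^2|v|^2$, where $|v|$ is Euclidean length and $\eta>0$. Then $\|\theta_0-Z\|\ge|\xi(\theta_0)-\xi(Z)|$, and (5) applies with $\beta=\xi(Z)$. Choosing $w$ with $\xi(w)=0$ shows that $r^*\le1/N+O(\eta)$. Now let $\eta\to0$.

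## III. Lower Bounds

Let $K_N$ be the number of distinct values among $k$ independent uniform draws from $\{1,\dots,N\}$.

*Theorem 1:* For all $d,k\ge1$ and every integer $N\ge D$,
$$g(d,k)\le\frac2N+\Pr\{K_N>D\}. \tag{6}$$
This remains true if only inner-product norms are admitted in Definition 1.

We shall place $N-1$ atoms on a hyperplane and one atom off it. The hyperplane will be chosen so that $D$ atoms including the exceptional one reveal almost nothing about which one it is.

*Proof of Theorem 1:* Write points of $\mathbb R^d$ as $(t,y)$, with $t\in\mathbb R^{d-1}$. For $a=1,\dots,N$, let $t_a=(a,a^2,\dots,a^{d-1})$. For $b\in\mathbb R^d$, let $p_b(t)=\langle b,(1,t)\rangle$. Given a triple $\omega=(J,b,s)$ with $1\le J\le N$ and $s\ne0$, define
$$v_a=\bigl(t_a,\ p_b(t_a)+s\,1_{\{a=J\}}\bigr),\qquad \xi_\omega(t,y)=\frac{y-p_b(t)}s . \tag{7}$$
Let $P_\omega$ be the law of $v_a$ when $a$ is uniform. Since $\xi_\omega(v_a)=1_{\{a=J\}}$, Lemma 2 applies to $P_\omega$.

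Choose $J,b,s$ independently at random. Let $J$ be uniform, let $b$ be uniform on $[-B,B]^d$, and let $s=\pm e^U$, with a fair sign and an independent $U$ uniform on $[0,\Lambda]$. Fix $\varepsilon\in(0,1/D)$. We claim that $\Lambda$ and $B$ can be chosen with the following property. For every $D$-element set $S\subset\{1,\dots,N\}$ and all $i,j\in S$, the laws of $(v_a)_{a\in S}$ given $J=i$ and given $J=j$ are within $\varepsilon$ in total variation.

To see this, consider
$$W=\{(p_b(t_a))_{a\in S}:b\in\mathbb R^d\}\subset\mathbb R^S .$$
A nonzero polynomial of degree less than $d$ has fewer than $d$ roots. Hence $W$ is a hyperplane containing none of the coordinate vectors $e_a$. We can therefore write
$$e_j=\lambda e_i+(p_{b'}(t_a))_{a\in S},\qquad\lambda\ne0 .$$
The triples $(j,b,s)$ and $(i,b+sb',\lambda s)$ produce the same points $(v_a)_{a\in S}$. The total variation distance between the laws of $(b+sb',\lambda s)$ and $(b,s)$ is at most
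$$\frac{e^\Lambda\sum_l|b'_l|}{2B}+\frac{\bigl|\ln|\lambda|\bigr|}{\Lambda}. \tag{8}$$
The first term accounts for the shift of $b$, given $s$, and the second for the dilation of $s$. There are finitely many choices of $S,i,j$. Taking first $\Lambda$ and then $B$ large proves the claim.

Now let $T$ be any rule. Draw uniform indices $a_1,\dots,a_k$, independently of one another and of $\omega$, and put $Z=T(v_{a_1},\dots,v_{a_k})$. Condition on indices having at most $D$ distinct values, and fix a $D$-element set $S$ containing them.

When $J\in S$, the space $W$ and the vector $e_J$ span $\mathbb R^S$, so the points $(v_a)_{a\in S}$ are affinely independent. Let $(\beta_a)_{a\in S}$ be the barycentric coordinates of $Z$ with respect to these points. They are functions of $(v_a)_{a\in S}$ alone, and
$$\xi_\omega(Z)=\beta_J,\qquad \sum_{a\in S}\min\{1,|\beta_a|\}\ge1 .$$
Fix $i\in S$. By the claim, and still conditionally on the indices,
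$$
\begin{aligned}
E\min\{1,|\xi_\omega(Z)|\}
&\ge\frac1N\sum_{j\in S}E\bigl\{\min\{1,|\beta_j|\}\bigm|J=j\bigr\}\\
&\ge\frac1N\sum_{j\in S}\Bigl(E\bigl\{\min\{1,|\beta_j|\}\bigm|J=i\bigr\}-\varepsilon\Bigr)
\ \ge\ \frac{1-D\varepsilon}N .
\end{aligned}\tag{9}
$$
Averaging over the indices, we find a fixed $\omega$ for which
$$E\min\{1,|\xi_\omega(Z)|\}\ge\frac{1-D\varepsilon}{N}\Pr\{K_N\le D\}.$$
Apply Lemma 2 and let $\varepsilon\to0$. The result is $c(T)\ge1+(1-2/N)\Pr\{K_N\le D\}$, which implies (6).

*Corollary 1 of Theorem 1:* If $k\le d+1$, then $c(d,k)=2$. For every $k$,
$$g(d,k)\le 2/D. \tag{10}$$

*Proof of Corollary 1:* For the first assertion, $K_N\le D$ always, and we let $N\to\infty$. For the second, take $N=D$.

*Corollary 2 of Theorem 1:* If $m\ge1$, then
$$g(d,k)\le\frac{4\bigl(\sqrt m+2\sqrt{\ln D}\bigr)^2+1}{D^2}. \tag{11}$$

*Proof of Corollary 2:* Put
$$\mu_0=\bigl(\sqrt m+2\sqrt{\ln D}\bigr)^2,\qquad N=\Bigl\lfloor \frac{D(D+1)}{2\mu_0}\Bigr\rfloor .$$
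If $N<D$, then $\mu_0>D/2$, and (11) follows from (10). Suppose that $N\ge D$. Then $N\ge D(N+1)/(D+1)>D^2/(2\mu_0)$, so $2/N\le4\mu_0/D^2$.

Generate the draws using independent uniform variables $U_i$ on $[0,1]$. Draw $i$ repeats an earlier value exactly when $NU_i$ is at most the number of distinct values already seen. If $K_N>D$, there are fewer than $m$ repeats in all, so at least $i-m$ distinct values precede draw $i$. On this event, every index counted by
$$Y=\sum_{i=m+1}^k1_{\{NU_i\le i-m\}}$$
is a repeat, and hence $Y<m$. The summands of $Y$ are independent, and $\mu=EY=D(D+1)/(2N)\ge\mu_0$. Chernoff's bound gives
$$\Pr\{K_N>D\}\le e^{-(\mu-m)^2/(2\mu)}\le e^{-(\sqrt\mu-\sqrt m)^2/2}\le D^{-2}.$$
Substitution in (6) proves (11).

*Remarks:* These lower bounds persist if the rule is randomized and may also use $n$ and all the observations $x,x_1,\dots,x_n$. Indeed, when $x$ is independent of $\theta$, (9) holds conditionally on these extra inputs. Since the integrand in (9) is bounded, the reverse Fatou lemma supplies one $\omega$ for which the bound holds in the upper limit over $n$.

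## IV. More Than $d+1$ Neighbors

Any $d+2$ points of $\mathbb R^d$ are affinely dependent. We now show that a single dependence is enough to lower the factor.

A *dependence* of a finite list of points $\theta_j$ is a vector $\lambda$ with $\sum_j\lambda_j=0$ and $\sum_j\lambda_j\theta_j=0$. Let $\Pi$ be the orthogonal projection onto the space of dependences. We call
$$q_j=\Pi_{jj}$$
the *redundancy* of $\theta_j$ in the list. It is one minus the leverage familiar from least squares, and giving less weight to points of high leverage is a standard idea in robust regression.

The matrix $\Pi$ is unchanged by translation of the list. It is a Borel function of the list, being the limit of $\eta(\eta I+G)^{-1}$ as $\eta\downarrow0$, where $G_{ij}=1+\langle\theta_i,\theta_j\rangle$. For a list of length $l$, the rank of $\Pi$ is at least $l-D$. Hence
$$0\le q_j\le1,\qquad\sum_jq_j\ge l-D,\qquad\sum_{i:\,i\ne j}\Pi_{ij}^2=q_j(1-q_j). \tag{12}$$
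Also, $q_j$ is the maximum of $\lambda_j^2$ over dependences with $|\lambda|\le1$. Thus *adding a point to the list cannot decrease the redundancy of the other points*.

For $m\ge1$ and $u\ge0$, let $q_j$ be the redundancies of $\theta_1,\dots,\theta_k$, and define
$$\bar\theta=\frac1k\sum_{j=1}^k\theta_j,\qquad
\tilde\theta=\frac{\sum_jq_j\theta_j}{\sum_jq_j},\qquad
T_u=\frac{\bar\theta+u\tilde\theta}{1+u}. \tag{13}$$

*Theorem 2:* Let $m=k-d-1\ge1$. Then
$$c(T_u)\le2-\frac{4m}{k^2+4m}\qquad\text{for }u=\frac{4m}{k^2}, \tag{14}$$
$$c(T_u)\le2-\frac{2mD}{k(D^2+2m)}\qquad\text{for }u=\frac{2m}{D^2}. \tag{15}$$

If the points carrying most of the loss have small redundancy, then $\tilde\theta$ nearly ignores them. If they have large redundancy, the following inequality shows that the triangle inequality overestimates the loss of $\bar\theta$.

*Lemma 3:* Let $\theta_0,\dots,\theta_k\in\mathbb R^d$ have redundancies $q_0^+,\dots,q_k^+$. For any norm, put
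$$L=\sum_{i=0}^k\Bigl\|\theta_i-\frac1k\sum_{j:\,j\ne i}\theta_j\Bigr\|.$$
Then
$$L\le\sum_j\Bigl(2-\frac{4q_j^+}k\Bigr)\|\theta_j\|\qquad\text{if }k\ge2, \tag{16}$$
$$L\le\sum_j\Bigl(2-\frac2k\bigl[\kappa^2q_j^+-(\kappa-1)^2\bigr]\Bigr)\|\theta_j\|\qquad\text{if }0\le\kappa\le k/2. \tag{17}$$

*Proof of Lemma 3:* Let $f_i$ be a linear functional of dual norm at most 1 whose value at the $i$th vector in $L$ is the norm of that vector. Put
$$M_{ij}=\tfrac12\bigl(\|\theta_j\|+f_i(\theta_j)\bigr),\qquad\text{so that}\qquad 0\le M_{ij}\le\|\theta_j\|.$$
When we substitute $f_i(\theta_j)=2M_{ij}-\|\theta_j\|$ in $L$, the norms cancel, leaving
$$L=2\sum_jM_{jj}-\frac2k\sum_{i\ne j}M_{ij}. \tag{18}$$
Let $\Pi$ be the projection belonging to this list. Its rows and columns are dependences, so
$$2\sum_{i,j}\Pi_{ij}M_{ij}=\sum_j\|\theta_j\|\sum_i\Pi_{ij}+\sum_if_i\Bigl(\sum_j\Pi_{ij}\theta_j\Bigr)=0. \tag{19}$$
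Subtracting $2\kappa/k$ times (19) from (18) gives
$$L=\sum_j\Bigl(2-\frac{4\kappa q_j^+}k\Bigr)M_{jj}+\frac2k\sum_{i\ne j}(-2\kappa\Pi_{ij}-1)M_{ij}.$$
For $0\le\kappa\le k/2$ the diagonal coefficients are nonnegative. Therefore, writing $y_+=\max\{y,0\}$,
$$L\le\sum_j\Bigl(2-\frac2k\Bigl[2\kappa q_j^+-\sum_{i:\,i\ne j}(-2\kappa\Pi_{ij}-1)_+\Bigr]\Bigr)\|\theta_j\|. \tag{20}$$

By (12), $|\Pi_{ij}|\le1/2$ for $i\ne j$. For $\kappa=1$ the inner sum thus vanishes, which proves (16).

For general $\kappa$, use $(2y-1)_+\le y^2$ and (12). With $q=q_j^+$, the square bracket in (20) is at least
$$2\kappa q-\kappa^2q(1-q)=\kappa^2q-(\kappa-1)^2+(\kappa q-\kappa+1)^2 .$$
Dropping the last square proves (17).

*Proof of Theorem 2:* Fix $P$ and the norm. Since $T_u$ commutes with translations, we may assume that $r^*=E\|\theta_0\|$. Let $q_j^+$ denote redundancy in the list $\theta_0,\dots,\theta_k$. By symmetry,
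$$Q=E\,q_j^+\|\theta_j\|$$
does not depend on $j$. Since $q_j\le q_j^+$ and $\sum_{j=1}^kq_j\ge m$,
$$E\|\theta_0-\tilde\theta\|\le r^*+\frac kmQ. \tag{21}$$
By symmetry again, $EL=(k+1)E\|\theta_0-\bar\theta\|$. Taking expectations in (16), and in (17) with $\kappa=k/D\le k/2$, we obtain
$$E\|\theta_0-\bar\theta\|\le2r^*-\frac4kQ, \tag{22}$$
$$E\|\theta_0-\bar\theta\|\le\Bigl(2+\frac{2m^2}{kD^2}\Bigr)r^*-\frac{2k}{D^2}Q. \tag{23}$$
Convexity of the norm gives
$$(1+u)E\|\theta_0-T_u\|\le E\|\theta_0-\bar\theta\|+uE\|\theta_0-\tilde\theta\|.$$

For $u=4m/k^2$, insert (21) and (22). The terms in $Q$ cancel, and the factor is at most $(2+u)/(1+u)$. This is (14).

For $u=2m/D^2$, insert (21) and (23). The terms in $Q$ again cancel, and the factor is at most
$$\frac{2+um/k+u}{1+u}=2-\frac Dk\cdot\frac u{1+u}.$$
This is (15).

*Corollary 1 of Theorem 2:* We have $c(d,k)<2$ if and only if $k\ge d+2$. Moreover, for $m\ge\ln D$,
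$$\frac23\,\frac{\min\{m,D\}}{D^2}\le g(d,k)\le37\,\frac{\min\{m,D\}}{D^2}, \tag{24}$$
and the left inequality holds for all $m\ge1$. If $m/\ln D\to\infty$ and $m/D\to0$, then
$$g(d,k)\sim4m/D^2. \tag{25}$$

*Proof of Corollary 1:* The first assertion combines (14) with Corollary 1 of Theorem 1. For $1\le m\le D$, (14) gives $g\ge m/(D^2+D)\ge2m/(3D^2)$. Monotonicity in $k$ extends the left side of (24) to $m>D$. The right side follows from (10) and (11). Finally, (11) and (14) give (25).

The improvement costs very little in squared error.

*Corollary 2 of Theorem 2:* Let $m\ge1$ and $u=4m/k^2$. For every inner-product norm and every $P$ with $\sigma^2=E\|\theta_0-E\theta_0\|^2<\infty$,
$$E\|\theta_0-T_u\|^2\le\Bigl[1+\frac1k\Bigl(1+\frac2{\sqrt k}\Bigr)^2\Bigr]\sigma^2. \tag{26}$$

*Proof of Corollary 2:* Assume that $E\theta_0=0$. The weights $a_j$ of $\tilde\theta$ are nonnegative, sum to 1, and are at most $1/m$. Hence $\sum_j(a_j-1/k)^2\le1/m-1/k=D/(mk)$. By the Cauchy–Schwarz inequality,
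$$E\|T_u-\bar\theta\|^2\le u^2\frac D{mk}\,k\sigma^2=\frac{16mD}{k^4}\sigma^2\le\frac{4\sigma^2}{k^2}.$$
Since $E\|\bar\theta\|^2=\sigma^2/k$ and $E\|\theta_0-T_u\|^2=\sigma^2+E\|T_u\|^2$, Minkowski's inequality yields (26).

## V. The Limit of Many Neighbors

It remains to show that (10) is sharp in every fixed dimension. We first suppose that $P$ is known. The following lemma is a form of the theorems in [5] and [6]. A proof is included for completeness.

*Lemma 4:* Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\tau:\mathbb R^d\to[0,\infty)$ satisfy $\|v-v'\|\le\tau(v)+\tau(v')$ for all $v,v'$. Then there is a point $z$ with $\|v-z\|\le(2-2/D)\tau(v)$ for all $v$.

*Proof of Lemma 4:* If $\tau$ vanishes at some point, take that point for $z$. Otherwise, by Helly's theorem for compact convex sets, it is enough to treat $D$ points $v_i$ with $\tau_i=\tau(v_i)>0$.

Put $\gamma=1-2/D$. Choose $t>0$ so that the numbers $a_i=\frac12(t/\tau_i-\gamma)_+$ sum to 1. Let $I$ index the positive ones, and let $l=|I|$. Then $\sum_It/\tau_i=2+\gamma l$, so the Cauchy–Schwarz inequality gives $\sum_I\tau_i\ge tl^2/(2+\gamma l)$. Since $l\le D$,
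$$\sum_ja_j\tau_j=\frac12\Bigl(lt-\gamma\sum_I\tau_i\Bigr)\le\frac{tl}{2+\gamma l}\le t .$$
Also $2a_i\tau_i\ge t-\gamma\tau_i$ for every $i$. Thus $z=\sum_ja_jv_j$ satisfies
$$\|v_i-z\|\le\sum_{j\ne i}a_j(\tau_i+\tau_j)=\tau_i+\sum_ja_j\tau_j-2a_i\tau_i\le(1+\gamma)\tau_i .$$

*Theorem 3:* For every $P$ on $\mathbb R^d$ with finite mean there is a point $z$ such that, for every norm and every $w$,
$$E\|\theta_0-z\|\le\Bigl(2-\frac2{d+1}\Bigr)E\|\theta_0-w\|. \tag{27}$$
The constant is best possible, even if $z$ may be random (independent of $\theta_0$) and only inner-product norms are admitted.

*Proof of Theorem 3:* Put $c=2-2/D$. For one norm and one $w$, the points satisfying (27) form a compact set. It therefore suffices to treat finitely many pairs $(\|\cdot\|_l,w_l)$. Define the convex functions
$$H_l(z)=E\|\theta_0-z\|_l-cE\|\theta_0-w_l\|_l .$$
For a probability vector $(\pi_l)$, apply Lemma 4 to the norm $\sum_l\pi_l\|\cdot\|_l$ and the function $\tau(v)=\sum_l\pi_l\|v-w_l\|_l$. Taking expectations gives a point $z$ with $\sum_l\pi_lH_l(z)\le0$. By the minimax theorem,
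$$\inf_z\max_lH_l(z)=\max_\pi\inf_z\sum_l\pi_lH_l(z)\le0.$$
The infimum on the left is attained, since each $H_l$ is continuous and tends to infinity with $|z|$. This proves (27).

For sharpness, let $P$ be uniform on the $D$ vertices of a simplex. The barycentric coordinate functions sum to 1, so one of them, say $\xi$, has $E\min\{1,|\xi(z)|\}\ge1/D$. Lemma 2 with $N=D$ gives the lower bound $2-2/D$.

*Corollary 1 of Theorem 3:* For all $d,k\ge1$,
$$2-\frac2D\le c(d,k)\le2-\frac2D+\frac{15}k+3\sqrt{\frac{2D\ln(2k+2)}k}. \tag{28}$$

*Proof of Corollary 1:* The left side is (10). For the right side, let $P_k$ be the empirical law of $\theta_1,\dots,\theta_k$. The points satisfying (27) for $P_k$, for all norms and all $w$, form a nonempty closed convex set. Let $T$ be its point of least Euclidean length. The defining inequalities are jointly closed in the sample and $z$, so this least length is a lower semicontinuous function of the sample. Hence $T$ has a Borel graph and is a Borel map.

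Fix the norm and a minimizer $w$ of $E\|\theta_0-w\|$. Write $Pf$ for $\int f\,dP$. For $t>0$ and $\|e\|=1$, let
$$\phi_{t,e}(v)=\frac{\|v-w-te\|-\|v-w\|}t,\qquad
\Delta=\sup_{t,e}\,(P\phi_{t,e}-P_k\phi_{t,e})_+ .$$
These functions take values in $[-1,1]$, are 1-Lipschitz in $e$, and are nondecreasing in $t$ by convexity. Define $\phi_{0,e}$ by passing to the limit. Then $t\mapsto P\phi_{t,e}$ is continuous on $[0,\infty)$.

Choose a $1/k$-net of the unit sphere with at most $(2k+1)^d$ points. For each $e$ in the net, mark the first $t$ at which $P\phi_{t,e}$ equals $P\phi_{0,e}+j/k$, for each of those $j=0,\dots,2k$ for which this occurs. Every $t$ then has a marked $t'\le t$ such that
$$P\phi_{t,e}\le P\phi_{t',e}+1/k,\qquad P_k\phi_{t,e}\ge P_k\phi_{t',e}.$$
Consequently $\Delta$ is at most $3/k$ plus the maximum of $Pf-P_kf$ over a fixed family of at most $(2k+2)^D$ functions bounded by 1, the zero function included. Hoeffding's lemma and the usual bound on a maximum of sub-Gaussian variables give
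$$E\Delta\le\frac3k+\sqrt{\frac{2D\ln(2k+2)}k}. \tag{29}$$

Let $\hat r=k^{-1}\sum_j\|\theta_j-w\|$ and $c=2-2/D$. The empirical loss of $T$ is at most $c\hat r$, and so $\|T-w\|\le3\hat r$. By the definition of $\Delta$,
$$E\{\|\theta_0-T\|\mid\theta_1,\dots,\theta_k\}\le r^*+(c-1)\hat r+3\hat r\Delta. \tag{30}$$
Replacing $\theta_1$ by an independent copy changes $\Delta$ by at most $2/k$. Therefore
$$E\,\hat r\Delta=E\,\|\theta_1-w\|\Delta\le r^*(E\Delta+2/k).$$
Taking expectations in (30) and using (29) proves (28).

*Remarks:* If the norm is known, the same proof applies to a sample median with $c=1$. The limiting excess $1-2/D$ over the factor 1 is thus due entirely to ignorance of the norm.

*Corollary 2 of Theorem 3:* Along any sequence of pairs $(d,k)$ with $k/D\to\infty$,
$$g(d,k)\sim2/D. \tag{31}$$

*Proof of Corollary 2:* By passing to subsequences, we may assume that $D$ is constant or tends to infinity. The first case follows from (28). In the second, apply (15) with $k'=\min\{k,\lfloor D^{3/2}\rfloor\}$ neighbors. This gives
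$$g(d,k)\ge\frac2D\cdot\frac{1-D/k'}{1+2k'/D^2}\sim\frac2D ,$$
and (10) supplies the reverse inequality.

*Extended Application:* For waveforms, which Cover also considered, a single distribution shows that the factor 2 cannot be lowered at all. Let $\theta\in L^2[0,1]$ be the pulse $\theta(t)=1_{\{t\le U\}}$, with $U$ uniform on $[0,1]$, and let $x$ be independent of $\theta$. Any estimate $Z$ is then independent of $\theta$, even one that uses the whole training set and full knowledge of $F$.

Fix $N\ge2$ and $\eta>0$. Let $I_1,\dots,I_N$ be the indicators of $N$ equal intervals partitioning $[0,1]$. Choose smooth functions $G_j$ which sum to 1, each vanishing somewhere, with $E|G_j(U)-I_j(U)|\le\eta$. The continuous affine functions
$$\xi_j(v)=G_j(0)+\int_0^1v(t)G_j'(t)\,dt$$
sum to 1 and satisfy $\xi_j(\theta)=G_j(U)$. Choose $j$ with $E|\xi_j(Z)|\ge1/N$, and put
$$\|v\|^2=(\xi_j(v)-\xi_j(0))^2+\eta^2\int_0^1v(t)^2\,dt .$$
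By (5), the risk of $Z$ is at least $(2-2/N)/N-\eta$. A pulse ending at a zero of $G_j$ has risk at most $1/N+2\eta$. Let $\eta\to0$ and then $N\to\infty$. It follows that no estimate has a factor less than 2 for all inner-product norms equivalent to the $L^2$ norm. The NN rule has factor at most 2 for all of them.

## VI. Conclusions

For parameters in $\mathbb R^d$, under the conditions of Section II, the best ratio of large sample risk to Bayes risk that $k$ neighbors can guarantee for all norms at once satisfies, with $m=k-d-1$,
$$
\begin{aligned}
c(d,k)&=2, &&\text{for }k\le d+1,\\
c(d,k)&\le2-\frac{4m}{k^2+4m}, &&\text{for }k\ge d+2,\\
c(d,k)&=2-\frac{(4+o(1))\,m}{(d+1)^2}, &&\text{for }\ln d\ll m\ll d,\\
c(d,k)&=2-\frac{2+o(1)}{d+1}, &&\text{for }k\gg d.
\end{aligned}
$$
No number of neighbors gives a factor below $2-2/(d+1)$, and neither does knowledge of the distribution. Hence, among rules which do not use the norm, the worst-case risk ratio of the single nearest neighbor exceeds the best attainable one by exactly the factor $1+1/d$.

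Two matters are left open. We have not found the exact order of $2-c(d,k)$ when $m$ is positive but small compared with $\ln d$. Nor have we found its sharp constant when $k/d$ tends to a finite limit greater than 1.
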